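# Playing a Correlated Equilibrium without a Mediator: A Tight $\Theta(\sqrt N)$ Round Bound for Multi-agent Bandits in Unknown General-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study $N$ agents who repeatedly play an unknown general-sum game, see only their own rewards, and share no randomness. We ask how long they need before the action profile of a *single round* is distributed as an $\epsilon$-correlated equilibrium. Swap-regret minimization gives such a guarantee for the average over all rounds, but drawing from that average takes a common random index, which is itself a correlation device. We prove that, for a fixed number of arms $K$ and any fixed $\epsilon<1/2$, the answer is $\Theta(\sqrt N)$ rounds. If each agent starts learning at a private random time, every round after the first $\tilde O(\sqrt N K^2/\epsilon^2)$ is an $\epsilon$-correlated equilibrium. Conversely, every protocol needs $\Omega(\sqrt N)$ rounds, even in noiseless two-arm games where each agent has a weakly dominant arm. Furthermore, agents who know $N$ and their own indices can attain an equilibrium gap of $\tilde O(KN^{5/4}/\sqrt t)$ in every round $t$ of every game. This is last-iterate convergence in distribution, and its rate in $t$ is optimal up to logarithms when rewards are noisy.

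## 1 INTRODUCTION

A *correlated equilibrium* [Aumann, 1974] is usually explained by imagining a mediator. The mediator draws an action profile and tells each agent only her own action. The distribution is an equilibrium if no agent gains by replacing the recommended action with another one. A traffic light is the standard example, and an access point that schedules wireless devices is another.

Many systems have no mediator. Huang and Pan [2023] model them as *multi-agent bandits in an unknown general-sum game (MAB-UG)*, motivated by congestion control and by medium access among hidden terminals. An agent in this model knows her own arms and observes the reward of the arm she plays. She observes nothing else. The stated goal of that work is to reach a correlated equilibrium with no mediator, and the method is to minimize *swap regret*. With high probability, their LCE-IX algorithm makes the empirical distribution of play an $\epsilon$-correlated equilibrium after $O(K^2\log(KN)/\epsilon^2)$ rounds.

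However, the empirical distribution describes the history as a whole. Play can cycle so that the average is an equilibrium while every individual round is far from one (see, e.g., Hartline [2026]). To play one profile drawn from the average, all agents would have to return to the same randomly chosen round. Hidden terminals have no common coin with which to choose it.

It is therefore natural to ask whether such agents can do the mediator's job themselves. Can they make the law of the round-$t$ profile, taken over all agents' randomness, an approximate correlated equilibrium, and how large must $t$ be?

There are two difficulties. First, the agents act independently given the history. An equilibrium guarantee conditional on the history would be a Nash guarantee, which takes exponentially many rounds in $N$ [Babichenko, 2016, Rubinstein, 2016]. Second, any correlation must be created through the rewards, and the agents do not know whose rewards they influence.

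Our main contribution is to determine the dependence on $N$ exactly. For the upper bound, each agent starts a swap-regret learner at a private random time in $\{1,\dots,T\}$. Delaying all $N$ starts by one round delays the entire interaction by one round, yet it changes the law of the starting times by only $O(\sqrt N/T)$. The joint state of the learners is therefore almost stationary, whatever the game. An almost stationary learner has little expected regret in the current round. The algorithm needs neither $N$ nor agent identities as input.

For the lower bound, we build layers of agents in which each layer is rewarded according to threshold tests on the earlier layers. The law of large numbers then removes the agents' private randomness from everything they observe. A careful choice of thresholds and layer sizes sustains this for $t$ rounds with $O(t^2)$ agents.

We also replace random starting times with random clock speeds. This gives a single algorithm, with no target accuracy or horizon, whose gap in round $t$ is $\tilde O(KN^{5/4}/\sqrt t)$.

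Sec. 2 discusses earlier work, and Sec. 3 states the problem. Sec. 4 gives the two algorithms, which are analyzed in Sec. 5 together with the lower bound. Sec. 6 concludes. Proofs that are only sketched in Sec. 5 are given in full in the Appendix.

## 2 RELATED WORKS

**Swap regret with bandit feedback:** Vanishing internal or swap regret drives the empirical distribution to the set of correlated equilibria [Foster and Vohra, 1997, Hart and Mas-Colell, 2000]. Bandit algorithms were developed by Stoltz [2005], Blum and Mansour [2007], Ito [2020], and Jin et al. [2022]. The closest work to ours is Huang and Pan [2023], whose model we adopt. The logarithmic dependence on $N$ in their bound is necessary for empirical distributions [Arieli and Babichenko, 2017]. These results concern time averages.

**Last-iterate convergence:** Polynomial last-iterate rates with bandit feedback are known for special classes, including strongly monotone games [Bravo et al., 2018] and zero-sum games [Cai et al., 2023, Fiegel et al., 2025, 2026]. Those works bound the Nash gap of the current mixed strategies, which is a stronger requirement than ours. Beyond such classes, regret testing approaches Nash equilibria by random search [Foster and Young, 2006, Germano and Lugosi, 2007], and the query lower bounds cited above rule out a polynomial rate. To our knowledge, no subexponential bound in $N$ was known for the law of a single round in general black-box games without shared randomness.

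**Removing the mediator:** In a known game, a mediator can be replaced by communication [Bárány, 1992], cryptography [Dodis et al., 2000], or a suitable monitoring structure [Lehrer, 1991]. These constructions also give agents an incentive to follow the protocol, which we do not address. In payoff-based learning, Marden [2017] obtains correlated play from a common random signal. Our agents have no known channel and no such signal.

Table 1: Rounds needed in general games, for fixed $K$ and small fixed $\epsilon$

| Distribution required to be an equilibrium | Shared randomness | Rounds |
|---|---|---|
| Law of one round | a common random index | $O(1)$ (folklore; Corollary 5.5) |
| Empirical distribution of all rounds | none | $\Theta(\log N)$ [Huang and Pan, 2023, Arieli and Babichenko, 2017] |
| **Law of one round** | **none** | $\Theta(\sqrt N)$ **(Theorems 5.2 and 5.4)** |
| Law of one round given the history (Nash) | none | $2^{\Omega(N)}$ [Rubinstein, 2016] |

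**Tools:** Our base learner combines the reduction of Blum and Mansour [2007] with fixed-share exponential weights [Herbster and Warmuth, 1998, Auer et al., 2002]. Smoothing a trajectory by randomizing its phase or speed is in the spirit of Poincaré's method of arbitrary functions (see Engel [1992]). The sine-squared distribution we use is familiar from optimal clock states [Bužek et al., 1999]. Hart and Nisan [2018] build hard games adaptively against deterministic query algorithms. Our lower bound is also built adaptively, but must defeat randomized agents.

## 3 PROBLEM FORMULATION

### 3.1 THE MAB-UG MODEL

Agent $n\in\{1,\dots,N\}$ has an arm set $A_n$ of size $K_n\le K$, where $K\ge2$, and a reward function $u_n:\prod_m A_m\to[0,1]$. We extend $u_n$ multilinearly to mixed strategies.

In round $t$, the agents simultaneously play a profile $a^t=(a_1^t,\dots,a_N^t)$, and agent $n$ observes a reward $X_n^t\in[0,1]$. The vector $(X_n^t)_n$ is drawn afresh from a distribution that depends only on $a^t$ and has means $u_n(a^t)$. Our upper bounds allow any such noise. Our lower bound uses the noiseless case $X_n^t=u_n(a^t)$.

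A *protocol* assigns an algorithm to each agent. Her arm in round $t$ is a function of $t$, her private random seed, and her own earlier observations. The seeds are independent, and the protocol does not depend on the reward functions.

### 3.2 EQUILIBRIUM IN A SINGLE ROUND

For a distribution $\mu$ over profiles, let

$$\mathrm{Gap}_n(\mu):=\max_{F:A_n\to A_n}\mathbf E_{a\sim\mu}\big[u_n(F(a_n);a_{-n})-u_n(a)\big].$$

**Definition 3.1.** A distribution $\mu$ is an $\epsilon$-correlated equilibrium if $\mathrm{Gap}_n(\mu)\le\epsilon$ for all $n$. Let $\mu_t$ be the law of $a^t$. We denote by $T^*(N,K,\epsilon)$ the least $T$ such that some protocol makes $\mu_t$ an $\epsilon$-correlated equilibrium for all $t\ge T$, in every game with $N$ agents and at most $K$ arms each.

The law $\mu_t$ averages over the seeds and the reward noise. There is no averaging over time. As with a mediator, a deviation may depend on the arm that the agent's algorithm outputs, but not on the internal state that produced it.

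For a mixed strategy $p$ and a mean reward vector $v$, we write

$$r_F(p,v):=\sum_a p(a)\big(v(F(a))-v(a)\big).$$

Total variation distance is denoted by $\mathrm{TV}$.

## 4 THE ALGORITHMS

Both algorithms use the same update. The state of a learner is a positive row-stochastic $K_n\times K_n$ matrix $Q$, and she plays its stationary distribution $p=p(Q)$, defined by $pQ=p$. After playing $a$ and receiving $X$, she forms the loss estimate $\hat y_b:=(1-X)\mathbf 1[b=a]/p(b)$. For a learning rate $\eta\in(0,1]$, the new state $Q'=\mathsf U(Q,a,X,\eta)$ is

$$Q'_{c,b}:=\Big(1-\frac{\eta^2}{4}\Big)\frac{Q_{c,b}\,e^{-\eta p(c)\hat y_b}}{\sum_{b'}Q_{c,b'}\,e^{-\eta p(c)\hat y_{b'}}}+\frac{\eta^2}{4K_n}.\tag{1}$$

We write $Q^{\rm unif}$ for the matrix with all entries $1/K_n$.

### 4.1 RANDOM STARTING TIMES

In Alg. 1, an agent plays uniformly and ignores her rewards until a private time $\tau_n$.

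**Algorithm 1** RandStart, for agent $n$

```
Input: A_n, T, η_n
// Initialization
Draw τ_n in {1,...,T} with Pr(τ_n = j) = 2 sin²(πj/(T+1)) / (T+1)
Set Q = Q^unif
for t = 1, 2, ... do
    Play a ~ p(Q) and observe X
    if t ≥ τ_n then set Q = U(Q, a, X, η_n)
end for
```

### 4.2 RANDOM CLOCK SPEEDS

A random start creates a fixed amount of uncertainty about the phase of the interaction. For the gap to vanish, we let this uncertainty grow with time. Agent $n$ therefore runs on a private time $\lambda_nt$ with a random speed $\lambda_n$. She changes her strategy smoothly, so that the grid of integer rounds reveals almost nothing about a common rescaling of the speeds.

Let $\psi$ be the distribution function of $\sum_{i\ge1}U_i/(2i^2)$, where the $U_i$ are independent and uniform on $[0,1]$. This standard smooth step [Hörmander, 1983] is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Fix a sufficiently large absolute constant $c_0$, and define

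$$\ell(z):=c_0N^2\ln^2z,\qquad \eta(z):=\min\Big\{1,\big(\sqrt N\,\ell(z)/z\big)^{1/2}\Big\}.$$

Let $z_0$ be the largest solution of $\ell(z)=z$. Set $\ell_k:=\ell(z_k)$, $\eta_k:=\eta(z_k)$, and $z_{k+1}:=z_k+\ell_k$. Then $z_0\ge c_0N^2$ and $z_{k+1}\le2z_k$. With $\psi_k(z):=\psi((z-z_k)/\ell_k)$, put

$$b_0:=1-\psi_0,\qquad b_k:=\psi_{k-1}-\psi_k\quad(k\ge1).$$

These functions are nonnegative and sum to one. For $k\ge1$, $b_k$ vanishes outside $(z_{k-1},z_{k+1})$.

For each $k\ge1$, agent $n$ keeps at most one observation, taken from the set of rounds

$$W_{n,k}:=\{t:\ t\equiv2n+(k\bmod2)\pmod{2N},\ \ z_{k-1}<\lambda_nt<z_{k+1}\}.$$

These sets are pairwise disjoint over all pairs $(n,k)$.

**Algorithm 2** RandSpeed, for agent $n$

```
Input: n, N, A_n
// Initialization
Draw ξ_n from the density 2 sin²(πξ) on [0,1] and set λ_n = exp(ξ_n)
Set Q_{n,0} = Q_{n,1} = Q_{n,2} = Q^unif
Independently for each k ≥ 1, mark at most one round of W_{n,k},
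    each round with probability 2Nλ_n / (3ℓ_k)
for t = 1, 2, ... do
    Draw an index k with probability b_k(λ_n t)
    Play a ~ p(Q_{n,k}) and observe X
    if k ≥ 1 and t is the marked round of W_{n,k} then
        Draw Y ~ Bernoulli(X) and record o_{n,k} = (a, Y)
        Set Q_{n,k+2} = U(Q_{n,k}, a, Y, η_k)
end for
// If W_{n,k} passes with no record, then o_{n,k} = ∅ and Q_{n,k+2} = Q_{n,k}
```

Since $|W_{n,k}|\le\ell_k/(N\lambda_n)+1$, the marking probabilities sum to at most one for any speed in $[1,e^2]$. The matrix $Q_{n,k+2}$ is first needed after private time $z_{k+1}$, when $W_{n,k}$ has passed.

## 5 ANALYTICAL RESULTS

### 5.1 UPPER BOUND

For a swap function $F$, define the potential $\Phi_F(Q):=\sum_c\ln(1/Q_{c,F(c)})$. For $Q^{\rm unif}$ and for every output of (1),

$$0\le\Phi_F(Q)\le K_n\ln(4K_n/\eta^2).\tag{2}$$

We first state the usual exponential-weights inequality in its one-step form.

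**Lemma 5.1.** *Let $a\sim p(Q)$, let $X\in[0,1]$ satisfy $\mathbf E[X\mid a]=v(a)$, and let $Q'=\mathsf U(Q,a,X,\eta)$. Then*

$$r_F(p(Q),v)\le\frac{\mathbf E[\Phi_F(Q)-\Phi_F(Q')]}{\eta}+\eta K_n.$$

*Proof.* Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ln(1+x)\le x$. The logarithm of the denominator in row $c$ of (1) is then at most

$$-\eta p(c)\sum_bQ_{c,b}\hat y_b+\frac{\eta^2}{2}p(c)\sum_bQ_{c,b}\hat y_b^2.$$

Also, $\ln(1-\eta^2/4)\ge-\eta^2/2$. Summing over $c$ and using $pQ=p$ gives

$$\Phi_F(Q)-\Phi_F(Q')\ge\eta\sum_cp(c)(\hat y_c-\hat y_{F(c)})-\frac{\eta^2}{2}\sum_bp(b)\hat y_b^2-\frac{\eta^2K_n}{2}.$$

Finally, $\mathbf E\hat y_b=1-v(b)$ and $\mathbf E[p(b)\hat y_b^2]\le1$. □

A regret analysis would sum this inequality over rounds. We apply it to one round and show that the expected change of the potential is already small.

**Theorem 5.2.** *Suppose that all agents play RandStart with the same $T$. In every game, for every agent $n$ and every round $t\ge T$,*

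$$\mathrm{Gap}_n(\mu_t)\le\eta_nK_n+\frac{\pi\sqrt N}{T}\cdot\frac{K_n\ln(4K_n/\eta_n^2)}{\eta_n}.\tag{3}$$

*In particular, for $\epsilon\in(0,1)$, the choice $\eta_n=\epsilon/(2K_n)$ gives*

$$T^*(N,K,\epsilon)\le\Big\lceil4\pi\sqrt N\,\frac{K^2}{\epsilon^2}\ln\frac{16K^3}{\epsilon^2}\Big\rceil.$$

*Proof.* Fix $n$ and $F$. For any vector $\tau$ of positive integer starting times, let $\phi_t(\tau)$ be the expected potential of agent $n$ at the beginning of round $t$. Given the agents' states, their arms are independent. Agent $n$ updates in every round $t\ge T$, so Lemma 5.1 gives

$$\mathbf E\big[u_n(F(a_n^t);a_{-n}^t)-u_n(a^t)\big]\le\frac{\mathbf E\phi_t(\tau)-\mathbf E\phi_{t+1}(\tau)}{\eta_n}+\eta_nK_n.\tag{4}$$

With starting times $\tau+\mathbf 1$, nobody updates in round 1. From round 2 onward, the joint state evolves as it does under $\tau$ from round 1 onward. Thus $\phi_t(\tau)=\phi_{t+1}(\tau+\mathbf 1)$, and (2) yields

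$$\mathbf E\phi_t(\tau)-\mathbf E\phi_{t+1}(\tau)\le K_n\ln(4K_n/\eta_n^2)\cdot\mathrm{TV}(\tau+\mathbf 1,\tau).\tag{5}$$

Let $\alpha:=\pi/(T+1)$ and $s_j:=\sqrt{2/(T+1)}\sin(j\alpha)$. Then $s_0=s_{T+1}=0$, $\sum_{j=1}^Ts_j^2=1$, and $s_{j-1}+s_{j+1}=2s_j\cos\alpha$. Multiplying the last identity by $s_j$ and summing gives $\sum_{j=1}^T s_js_{j-1}=\cos\alpha$.

This sum is the Hellinger affinity of $\tau_n$ and $\tau_n+1$. Affinities multiply over independent coordinates, and two laws with affinity $\rho$ are within total variation distance $\sqrt{1-\rho^2}$. Hence

$$\mathrm{TV}(\tau+\mathbf 1,\tau)\le\sqrt{1-\cos^{2N}\alpha}\le\sqrt N\sin\alpha\le\pi\sqrt N/T.$$

Combining this with (4) and (5) proves (3). Under the stated parameters, each term in (3) is at most $\epsilon/2$. □

### 5.2 LOWER BOUND

We now show that no protocol improves on $\sqrt N$. The construction repeatedly separates rounds by applying a threshold to the average play of a group of agents. The next lemma says that $j$ of at most $t$ rounds can be separated from the rest with $O(tj)$ agents and error probability proportional to $j/t$.

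For $\beta\in(0,1/4)$, let $C_\beta:=\lceil3200\beta^{-2}\ln(32/\beta)\rceil$.

**Lemma 5.3.** *Let $(m_s)_{s\in S}$ be at most $t$ real numbers, at least one of which is at most $1/2$. There is $\theta\in(1/2,1/2+\beta)$ such that, with $j:=|\{s:m_s<\theta\}|$,*

$$\sum_{s\in S}\exp\big(-2C_\beta\,tj\,(m_s-\theta)^2\big)\le\frac{\beta j}{t}.$$

The proof is in Appendix A.

**Theorem 5.4.** *Let $\beta\in(0,1/4)$. For every protocol for $N$ two-armed agents and every round $t$, there is a noiseless game with rewards in $\{0,1\}$, in which every agent has a weakly dominant arm, such that*

$$\mathrm{Gap}_n(\mu_t)>\tfrac12-2\beta\quad\text{for all but at most }2C_\beta t^2\text{ agents }n.$$

*This holds even if the agents know $N$, $t$, and their own indices, and observe the rewards of both their arms in every round. Consequently, for all fixed $K\ge2$ and $\epsilon\in(0,1/2)$,*

$$T^*(N,K,\epsilon)=\Theta(\sqrt N).$$

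*Proof Sketch.* Each agent is rewarded for playing a designated arm, but only when a gate controlled by earlier layers is open. We arrange that, with high probability, the gate opens in a fixed set of rounds containing $t$. When it first opens, the agent has not yet seen which arm is designated.

If many agents favor that arm by round $t$, their average play distinguishes round $t$ from the first open round. A threshold on this average then defines a new gate that opens in fewer rounds. By Lemma 5.3, removing $j$ rounds uses $C_\beta tj$ agents. Fewer than $t$ rounds can be removed, so the process stops after using at most $C_\beta t^2$ agents. At that point, few of the remaining agents favor their designated arms in round $t$. Appendix B gives the details. □

With two arms, uniformly random play is always a $1/2$-correlated equilibrium. The theorem therefore says that any fixed improvement on coin flipping takes $\Omega(\sqrt N)$ rounds. The two proofs also show how much shared randomness removes this cost.

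**Corollary 5.5.** *Suppose that the agents also share a random variable with at most $R$ values, independent of their seeds. If $R<1/(2\epsilon)$, they still need $\Omega(\sqrt N)$ rounds, with a constant depending on $R$ and $\epsilon$. If the variable is uniform and $R=\lceil4K^2\epsilon^{-2}\ln(16K^3/\epsilon^2)\rceil$, then $R$ rounds suffice for every $N$.*

*Proof.* Condition on a value of probability at least $1/R$ and apply Theorem 5.4. Its proof uses the deviation to a weakly dominant arm, whose gain is nonnegative under every other value. The gap therefore exceeds $(1/2-2\beta)/R$, which is at least $\epsilon$ for small $\beta$.

For the second claim, use the shared value as everyone's starting time, with $\eta_n=\epsilon/(2K_n)$. The total variation distance in (5) becomes $1/R$. □

Thus, for fixed $K$, $\Theta(\log(1/\epsilon))$ shared bits are necessary and sufficient to remove the dependence on $N$.

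### 5.3 CONVERGENCE TO CORRELATED EQUILIBRIA

RandStart is tuned to one accuracy. RandSpeed makes the gap tend to zero, with a bound that holds in every round.

**Theorem 5.6.** *There is an absolute constant $C$ such that, if all agents play RandSpeed, then in every game and every round $t\ge2$,*

$$\max_n\mathrm{Gap}_n(\mu_t)\le\frac{C\,KN^{5/4}\ln^2(Kt)}{\sqrt t}.$$

*In particular, $\mu_t$ converges to the set of correlated equilibria.*

*Proof Sketch.* In continuous time, multiplying all speeds by $e^h$ would only reparametrize the trajectory. With discrete rounds, the probability of each record is a Riemann sum of a smooth function, and Poisson summation shows that it is nearly unchanged by this rescaling.

The law of the speeds changes by $O(\sqrt Nh)$. The joint state at time $te^h$ is therefore within $O(\sqrt Nh)$ of the state at time $t$ in total variation. We sum Lemma 5.1 over this short interval and bound the expected change of the potential as in (5). Appendix C gives the details. □

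For one agent with Bernoulli rewards, the gap is the simple regret, which is $\Omega(1/\sqrt t)$ in the worst case [Bubeck et al., 2011]. Hence the exponent of $t$ in Theorem 5.6 and the exponent of $\epsilon$ in Theorem 5.2 are optimal when noise is allowed.

### 5.4 TIME AND SPACE COMPLEXITY

An update takes $O(K_n^2)$ operations and one stationary-distribution computation, for which $O(K_n^3)$ operations suffice. RandStart stores one matrix. RandSpeed needs only two at a time, can draw its marks as they are needed, and evaluates $\psi$ once per round. Both algorithms store $O(K_n^2)$ real numbers, regardless of $N$.

## 6 CONCLUSION

In this paper, we showed that agents who see only their own rewards can jointly draw an action profile from an approximate correlated equilibrium. For a fixed accuracy and number of arms, this takes $\Theta(\sqrt N)$ rounds. We also obtained last-iterate convergence in distribution at rate $\tilde O(t^{-1/2})$ in all finite games, with polynomial dependence on $N$ and $K$.

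Two questions remain. Our bounds are tight in $N$ and, with noise, in $\epsilon$ separately, but we have not shown that the product $\sqrt N/\epsilon^2$ is necessary. It is also open whether an algorithm without a target accuracy can match Theorem 5.2 while knowing neither $N$ nor the agents' indices.

## A PROOF OF LEMMA 5.3

*Proof.* For $\theta\in(1/2,1/2+\beta)$, the count $j(\theta):=|\{s:m_s<\theta\}|$ is nondecreasing and lies in $[1,t]$. The sets

$$I_i:=\{\theta:\ 16^{-i-1}t<j(\theta)\le16^{-i}t\},\qquad i\ge0,$$

are therefore intervals whose lengths sum to $\beta$. Choose $i$ such that $I_i$ has length $w\ge\beta2^{-i-1}$, and put $J:=16^{-i}t\ge1$.

Call $s$ *near* if $m_s<\sup I_i$, and *far* otherwise. There are at most $J$ near indices. Let $D_0:=100J^2/w^2$. For $\theta$ uniform on the left half of $I_i$,

$$\mathbf E\sum_{s\text{ near}}e^{-D_0(m_s-\theta)^2}\le J\cdot\frac2w\sqrt{\frac{\pi}{D_0}}=\frac{\sqrt\pi}{5}<\frac1e.$$

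Fix a $\theta$ in this half for which the sum is at most $1/e$, and let $j=j(\theta)$. Since $j>J/16$,

$$\kappa:=\frac{2C_\beta tj}{D_0}\ge\frac{C_\beta16^iw^2}{800}\ge4^i\ln\frac{32}{\beta}\ge1.$$

For nonnegative numbers, $\sum y_s^\kappa\le(\sum y_s)^\kappa$. The near indices thus contribute at most $e^{-\kappa}$ to the sum in the lemma.

Each far $m_s$ is at distance at least $w/2$ from $\theta$, so the far indices contribute at most

$$t\,e^{-\kappa D_0w^2/4}=16^iJe^{-25\kappa J^2}\le16^ie^{-\kappa}.$$

As $4^i\ge1+3i$, we have $e^{-\kappa}\le(\beta/32)\,256^{-i}$. The whole sum is at most $2\cdot16^ie^{-\kappa}\le\beta16^{-i-1}\le\beta j/t$. □

The sum is less than one, so no $m_s$ equals the chosen $\theta$.

## B PROOF OF THEOREM 5.4

*Proof.* We let every agent observe the rewards of both her arms, since a bandit algorithm can ignore one of them.

**Scripted runs.** Let $S\subseteq\{1,\dots,t\}$ contain $t$. For agent $n$, choose an arm $d_n(S)$ that she plays with probability at most $1/2$ in round $\min S$ when all her earlier rewards, on both arms, are zero.

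In her *$S$-scripted run*, arm $d_n(S)$ has reward $\mathbf 1[s\in S]$ in round $s$, and the other arm has reward zero. Let $Z_{n,s}^S$ indicate that she plays $d_n(S)$ in round $s$ of this run. It is a function of her seed alone, and

$$\mathbf EZ^S_{n,\min S}\le1/2.\tag{6}$$

Call her *successful for $S$* if $\mathbf EZ^S_{n,t}\ge1/2+\beta$.

**Layers.** Start with $S_0=\{1,\dots,t\}$ and all agents unused. At stage $i$, let $V$ be the set of unused agents who are successful for $S_i$. If $|V|<C_\beta t^2$, stop. Otherwise, put

$$m_s:=\frac1{|V|}\sum_{n\in V}\mathbf EZ_{n,s}^{S_i}\qquad(s\in S_i).$$

By (6), Lemma 5.3 applies and gives a threshold $\theta_i$ and a count $j_i\ge1$. Set

$$S_{i+1}:=\{s\in S_i:m_s>\theta_i\},\qquad D_i:=C_\beta tj_i\le|V|.$$

Then $|S_{i+1}|=|S_i|-j_i$. Also $t\in S_{i+1}$, because $m_t\ge1/2+\beta$.

Let $L$ be a uniformly random subset of $V$ of size $D_i$, independent of the seeds. For any real $\zeta$, independence of the seeds and Maclaurin's inequality give

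$$\mathbf E\exp\Big(\zeta\sum_{n\in L}Z_{n,s}^{S_i}\Big)\le\Big(\frac1{|V|}\sum_{n\in V}\mathbf Ee^{\zeta Z_{n,s}^{S_i}}\Big)^{D_i}=(1-m_s+m_se^\zeta)^{D_i}.$$

This is the moment generating function of a binomial variable. By the Chernoff–Hoeffding bound, the average over $L$ reaches or crosses $\theta_i$ from the side of $m_s$ with probability at most $\exp(-2D_i(m_s-\theta_i)^2)$.

A union bound and Lemma 5.3 now show that some fixed set $L_i\subseteq V$ of size $D_i$ satisfies the following with probability at least $1-\beta j_i/t$ over the seeds:

$$\text{for all }s\in S_i:\qquad\frac1{D_i}\sum_{n\in L_i}Z_{n,s}^{S_i}>\theta_i\iff s\in S_{i+1}.\tag{7}$$

Declare the agents in $L_i$ used, and continue to stage $i+1$.

The sets $S_i$ shrink strictly and always contain $t$. The process therefore stops at some stage $I$, with $\sum_{i<I}j_i<t$. At most $C_\beta t^2$ agents are used. Let $L_I$ consist of all remaining agents. Fewer than $C_\beta t^2$ of them are successful for $S_I$.

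**The game.** For $n\in L_i$, write $d_n:=d_n(S_i)$. Define gates by $g_0\equiv1$ and

$$g_{i+1}(a):=g_i(a)\cdot\mathbf 1\Big[\frac1{D_i}\sum_{n\in L_i}\mathbf 1[a_n=d_n]>\theta_i\Big]\qquad(i<I).$$

For $n\in L_i$ with $i\le I$, set

$$u_n(a):=g_i(a)\,\mathbf 1[a_n=d_n].$$

The gate $g_i$ depends only on layers before $L_i$, so $d_n$ is weakly dominant.

**The actual run.** Use the same seeds for the actual and scripted runs. Let $\mathcal G$ be the event that (7) holds for all $i<I$. Then $\Pr(\mathcal G)\ge1-\beta$, and $\mathcal G$ is independent of the seeds in $L_I$.

We claim that, on $\mathcal G$, each agent in $L_i$ follows her $S_i$-scripted run through round $t$. Suppose that all observations before round $s$ agree with the scripts. Then so do all arms in round $s$. Induction on $i$ using (7) gives $g_i(a^s)=\mathbf 1[s\in S_i]$. Hence the observations in round $s$ also agree with the scripts, which proves the claim. In particular, $g_I(a^t)=1$ on $\mathcal G$.

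Let $n\in L_I$ be unsuccessful for $S_I$. The swap function $F\equiv d_n$ has expected gain

$$\mathbf E\big[g_I(a^t)\mathbf 1[a_n^t\ne d_n]\big]\ge\Pr(\mathcal G)\Pr(Z_{n,t}^{S_I}=0)>(1-\beta)\big(\tfrac12-\beta\big)>\tfrac12-2\beta.$$

This covers all but at most $2C_\beta t^2$ agents.

Finally, take $\beta=(1/2-\epsilon)/2$. If $N>2C_\beta t^2$, then $\mu_t$ is not an $\epsilon$-correlated equilibrium in this game. Thus $T^*\ge\sqrt{N/(2C_\beta)}$, and Theorem 5.2 gives the matching upper bound. □

## C PROOF OF THEOREM 5.6

Let $o=(o_{n,k})$ be the array of all records. The distribution $p_{n,k}:=p(Q_{n,k})$ is a function of $o$ alone. For real $s>0$, define

$$x_n(s):=\sum_{k\ge0}b_k(\lambda_ns)\,p_{n,k}.$$

Call $z_{k+1}/\lambda_n$ the *deadline* of record $(n,k)$. Then $x_n(s)$ depends only on $\lambda_n$ and on records with deadlines before $s$. Given the speeds and the records with deadlines before an integer round $t$, the profile $a^t$ has law $\prod_nx_n(t)$.

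### C.1 THE LAW OF THE RECORDS

Fix the speeds $\lambda$, and let $P_\lambda$ be the law of $o$. Order the records by deadline, breaking ties by agent index.

Record $(n,k)$ is determined by earlier records, its own mark, and the fresh randomness used by all agents and the rewards in the rounds of $W_{n,k}$. These sets of rounds are disjoint. By induction along the order, that mark and that randomness are independent of all earlier records. Therefore,

$$P_\lambda\big(o_{n,k}=(a,1)\mid\text{earlier records}\big)=p_{n,k}(a)\,\frac{2N\lambda_n}{3\ell_k}\sum_{t\in\Lambda}b_k(\lambda_nt)\,u_n(a;x_{-n}(t)),\tag{8}$$

where $\Lambda$ is the residue class of $2n+(k\bmod2)$ modulo $2N$. The formula for $(a,0)$ has $1-u_n$ in place of $u_n$.

**Lemma C.1.** *Fix $\lambda\in[1,e]^N$, an array $o$, and a pair $(n,k)$ with $k\ge1$. Let $w$ be the multilinear extension of a function from $\prod_{m\ne n}A_m$ to $[-1,1]$, and put $f(s):=b_k(\lambda_ns)\,w(x_{-n}(s))$, extended by zero to $s\le0$. Let $g$ be either $f$ or $(sf(s))'$. For every two-sided arithmetic progression $\Gamma$ with step $\Delta\le2eN$,*

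$$\Big|\Delta\sum_{s\in\Gamma}g(s)-\int g\Big|\le\ell_kz_k^{-3}.$$

*Proof.* We first show that $\|\psi^{(q)}\|_\infty\le(4q^2)^q$ for $q\ge1$. The density $\psi'$ is a convolution of uniform densities. Place one derivative on each of the first $q-1$ factors. The derivative of the $i$th factor is a signed measure of total mass $4i^2$ in absolute value, and the $q$th factor is bounded by $2q^2$. This gives the bound.

The support of $f$ lies in an interval of length at most $2\ell_k$ inside $[0,2z_k]$. On it, $\lambda_ms\ge z_k/(2e)$ for every $m$. If $\lambda_ms<z_0$, then $x_m$ is locally constant. Otherwise, $\lambda_ms\in[z_{k'},z_{k'+1}]$ for some $k'$ with $z_{k'}\ge z_k/(4e)$. For large $c_0$, this implies $\ell_{k'}\ge\ell_k/2$. Hence

$$\|x_m^{(q)}(s)\|_1\le2(4eq^2/\ell_{k'})^q\le(44q^2/\ell_k)^q.$$

The same bound holds for the $q$th derivative of $b_k(\lambda_ns)$. The Leibniz rule for $N$ factors gives

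$$\|f^{(q)}\|_\infty\le(44Nq^2/\ell_k)^q.$$

Take $q=\lceil5\ln z_k\rceil$. For large $c_0$, we have $2eN\cdot44N(q+1)^2/\ell_k\le1/e$. Since $(sf)^{(q+1)}=sf^{(q+1)}+(q+1)f^{(q)}$, both choices of $g$ satisfy

$$\Delta^q\|g^{(q)}\|_1\le2\ell_k(2z_k+q+1)e^{-q}\le\ell_kz_k^{-3}.$$

By Poisson summation, the error of the Riemann sum is at most

$$\sum_{j\ne0}|\hat g(j/\Delta)|\le\sum_{j\ne0}\Big(\frac{\Delta}{2\pi|j|}\Big)^q\|g^{(q)}\|_1\le\Delta^q\|g^{(q)}\|_1.\qquad\square$$

### C.2 APPROXIMATE INVARIANCE UNDER RESCALING

Let $\Sigma(s):=(s\lambda,o)$ consist of the agents' private times and the full array of records.

**Lemma C.2.** *For all $s>0$ and $h\in[0,1]$, we have $\mathrm{TV}(\Sigma(s),\Sigma(se^h))\le5\sqrt Nh$.*

*Proof.* Fix $\lambda\in[1,e]^N$ and consider the speeds $\sigma\lambda$ for $\sigma\in[1,e]$. The order of the deadlines does not depend on $\sigma$. For fixed earlier records, the probability in (8) becomes

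$$G(\sigma)=p_{n,k}(a)\,\frac{\lambda_n}{3\ell_k}\cdot2N\sigma\sum_{t\in\Lambda}f(\sigma t),$$

where $f$ is as in Lemma C.1 and does not depend on $\sigma$. With $g=(sf(s))'$, differentiation gives

$$\sigma G'(\sigma)=p_{n,k}(a)\,\frac{\lambda_n}{3\ell_k}\cdot2N\sigma\sum_{t\in\Lambda}g(\sigma t).$$

Since $\int g=0$, Lemma C.1 implies $|\sigma G'(\sigma)|\le p_{n,k}(a)z_k^{-3}$. The same holds for the record $(a,0)$.

The conditional laws of $o_{n,k}$ under $\lambda$ and $e^h\lambda$ are thus within distance $2hz_k^{-3}$. Coupling the records one at a time, and using $z_k\ge z_0+k$, gives

$$\mathrm{TV}(P_\lambda,P_{e^h\lambda})\le2hN\sum_{k\ge1}z_k^{-3}\le hN/z_0^2\le h.\tag{9}$$

Now let $\lambda$ be random. The density $\rho(\xi)=2\sin^2(\pi\xi)$, extended by zero, is continuously differentiable. Its score $\rho'/\rho$ has mean zero and variance $4\pi^2$. Integrating the derivative of the product density along the diagonal gives

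$$\mathrm{TV}(\lambda,e^h\lambda)\le\frac h2\,\mathbf E\Big|\sum_n\frac{\rho'(\xi_n)}{\rho(\xi_n)}\Big|\le\pi\sqrt Nh.\tag{10}$$

In $\Sigma(se^h)=(s\,e^h\lambda,o)$, replace the conditional law $P_\lambda$ of $o$ by $P_{e^h\lambda}$. By (9), this costs at most $h$. The resulting pair is generated from $e^h\lambda$ by the same kernel that generates $\Sigma(s)$ from $\lambda$. The lemma follows from (10) and $1+\pi\sqrt N\le5\sqrt N$. □

### C.3 BOUNDING THE GAP

*Proof of Theorem 5.6.* All implicit constants below are absolute. Write $\ell=\ell(t)$, $\eta=\eta(t)$, and $B=K\ln(Kt)$. We show that the gap is $O(\eta B)$, which implies the theorem.

This is trivial if $\eta\ge1/2$, so assume otherwise. Then $\ell(t)<t/4$, which implies $t>4z_0$. Put

$$h:=\eta/\sqrt N,\qquad t':=te^h.$$

Then $t'-t=\Theta(th)$ and $th=\ell/\eta$.

Fix $n$ and $F$. Let $v(s):=u_n(\cdot\,;x_{-n}(s))$ and

$$r(s):=r_F(x_n(s),v(s))=\sum_kb_k(\lambda_ns)\,r_F(p_{n,k},v(s)).$$

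The expected gain of $F$ in round $t$ is $\mathbf Er(t)$. Moreover, $r(s)$ is a fixed $[-1,1]$-valued function of $\Sigma(s)$. Lemma C.2 gives

$$\mathbf Er(t)\le\frac1{t'-t}\,\mathbf E\int_t^{t'}r(s)\,ds+10\eta.\tag{11}$$

It remains to bound the expected integral by $O(th\,\eta B)$.

**One record.** Define

$$R_k:=\int b_k(\lambda_ns)\,r_F(p_{n,k},v(s))\,ds,\qquad\Phi_k:=\Phi_F(Q_{n,k}),\qquad\gamma_k:=3\ell_k/\eta_k.$$

Condition on $\lambda$ and the records before $(n,k)$. This fixes $R_k$ and $\Phi_k$. The record is taken in round $s\in W_{n,k}$ with probability $2N\lambda_nb_k(\lambda_ns)/(3\ell_k)$. In that case, it is a bandit observation with mean vector $v(s)$. If no record is taken, the potential does not change.

Apply Lemma 5.1 to each possible round, and use Lemma C.1 to replace the resulting sum by an integral. Since $\eta_k\ge z_k^{-1/2}$, averaging over the earlier records gives

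$$\mathbf E[R_k\mid\lambda]\le\frac{\gamma_k}{\lambda_n}\mathbf E[\Phi_k-\Phi_{k+2}\mid\lambda]+4\ell_k\eta_kK.\tag{12}$$

**Summing over the interval.** Let $k(s)$ be the index with $\lambda_ns\in[z_{k(s)},z_{k(s)+1})$. Set $k_1=k(t)\ge2$ and $k_2=k(t')$, both of which are determined by $\lambda$. For $k_1-1\le k\le k_2+1$, we have $z_k=\Theta(t)$. Together with (2), this gives

$$\ell_k=\Theta(\ell),\qquad\eta_k=\Theta(\eta),\qquad\gamma_k=\Theta(th),\qquad0\le\Phi_k=O(B).$$

The sum of $\ell_k$ over this range is $O(th+\ell)=O(th)$.

The quantities $\int_t^{t'}r$ and $\sum_{k=k_1}^{k_2-1}R_k$ differ only through times $s$ with $k(s)\in\{k_1-1,k_1,k_2-1,k_2\}$. Their difference is therefore $O(\ell)=O(th\,\eta)$. The last terms of (12) sum to $O(th\,\eta K)$.

For the potential terms, put $H_k:=\gamma_k\Phi_k+\gamma_{k+1}\Phi_{k+1}$. Then

$$\sum_{k=k_1}^{k_2-1}\gamma_k(\Phi_k-\Phi_{k+2})=H_{k_1}-H_{k_2}+\sum_{k=k_1}^{k_2-1}(\gamma_{k+2}-\gamma_k)\Phi_{k+2}.\tag{13}$$

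The ratio $\gamma_k/z_k=3\max\{\ell_k/z_k,\ N^{-1/4}(\ell_k/z_k)^{1/2}\}$ is nonincreasing. Thus

$$\gamma_{k+2}-\gamma_k\le\frac{\gamma_k}{z_k}(z_{k+2}-z_k)=O(h\ell_k).$$

Since $h\le\eta$, the last sum in (13) is $O(th\,\eta B)$.

Finally, $\Psi(s):=H_{k(s)}/(\lambda_ns)$ is a fixed nonnegative function of $\Sigma(s)$. At $s=t$ and $s=t'$, it is $O(hB)$. By Lemma C.2,

$$\mathbf E\frac{H_{k_1}-H_{k_2}}{\lambda_n}=\mathbf E[t\Psi(t)-t'\Psi(t')]\le t\,\mathbf E[\Psi(t)-\Psi(t')]\le t\cdot5\sqrt Nh\cdot O(hB)=O(th\,\eta B).$$

Adding these bounds gives $\mathbf E\int_t^{t'}r\le O(th\,\eta B)$, and (11) gives $\mathbf Er(t)\le O(\eta B)$. As $n$ and $F$ were arbitrary, the gap bound follows. Convergence to the set of correlated equilibria follows from continuity of the gap and compactness of the simplex. □
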